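# Finding an effect inside covariate-assisted instrumental variable bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Baseline covariates can greatly narrow instrumental variable bounds on the average treatment effect, but the adjusted bounds are hard to estimate. We ask whether it is easier to find *some* value between them. The answer depends on the number $K$ of instrument levels. For $K=2$, one linear functional lies within the bounds for every valid set of covariates, measured or not. In a balanced trial it is $2\mathbb P(\text{outcome}=\text{treatment})-1$. For general $K$ and unrestricted covariates, the minimax distance to the bounds is $(K-2)/(2K-2)+O(n^{-1/2})$. For $K\ge3$ and $N$ covariate strata, we determine the minimax rate at every sample size. When $n\ge N\log N$ it is $\{N/(n\log^3N)\}^{1/2}$, smaller by at least a factor of order $\log N$ than the error in estimating the bounds themselves. For $d$ continuous covariates and Sobolev smoothness $s\le1$, it is $(n\log^3n)^{-s/(2s+d)}$. The same rates govern estimation of the effect itself when the bounds coincide.

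## 1 Introduction

An instrumental variable (IV) carries information about a causal effect even when treatment and outcome share unmeasured causes. Without further structure, this information takes the form of bounds. For binary treatments and outcomes, sharp bounds on the average treatment effect (ATE) were found by Balke and Pearl (1997) for two instrument levels, and by Richardson and Robins (2014, 2024) for any finite number.

Computing bounds within covariate strata and averaging can make them narrower (Cai et al., 2007). Levis et al. (2023) showed that the averaged Balke–Pearl bounds are sharp under the conditional IV assumptions; see Jonzon et al. (2025) for models that assume more. These bounds are non-smooth functionals. Levis et al. estimate them at the root-$n$ rate under a margin condition and rate conditions on nuisance functions. Semenova (2023) treats a wider class of such functionals, and Whitehouse et al. (2025) develop inference by softmax smoothing. Ji et al. (2023) obtain valid, possibly conservative, bounds in experiments even with misspecified nuisance models. All of these methods aim to estimate the interval or to enclose it.

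In the motivating example of Levis et al., two covariates shrink a wide interval to nearly a point. Could the location of that point have been found without the covariates? More generally, how much must be learned about the covariates to name a value inside the adjusted bounds? Convergence to some point of an identified set is called inner consistency (Redner, 1981; Molinari, 2020). To our knowledge, its minimax theory has not been studied for covariate-assisted bounds.

We show that with a randomized binary instrument, nothing need be learned about the covariates. With three or more levels the problem is nonparametric, but it remains strictly easier than estimating the bounds.

Our rate calculations follow the polynomial approximation and moment matching approach of Lepski et al. (1999) and Cai and Low (2011). We also borrow pilot localization from Jiao et al. (2015) and Wu and Yang (2016), and moment-constrained priors from Han et al. (2020), who obtained the rate $(n\log n)^{-s/(2s+1)}$ for the $L_1$ norm. Zeng et al. (2024) apply related tools to the ATE under unconfoundedness. The new ingredient here is a polynomial that need only stay *between* two piecewise linear functions. Its construction uses the Jackson kernel, which also gives inverse-square errors in polynomial optimization (de Klerk et al., 2017). Our analysis of what an unmeasured covariate could reveal is in the spirit of Dawid et al. (2019), who study probabilities of causation.

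Section 2 sets up the problem. Section 3 describes the values that covariates cannot exclude, and gives the minimax risk for unrestricted covariates. Sections 4 and 5 give rates for discrete and continuous covariates. Proofs are in the appendices.

## 2 Background

### 2.1 Notation and Assumptions

We observe $n$ independent copies of $(X,Z,A,Y)\sim\mathbb P$, with covariates $X$, instrument $Z\in\{1,\dots,K\}$, and binary treatment $A$ and outcome $Y$. A unit's *type* is
$$R=(A(1),\dots,A(K),Y(0),Y(1)),$$
where $A(z)$ is its treatment in arm $z$ and $Y(a)$ is its outcome under treatment $a$.

**Assumption 1 (Consistency and exclusion).** $A=A(Z)$ and $Y=Y(A)$.

**Assumption 2 (Unconfoundedness).** $Z$ is independent of $R$ given $X$.

**Assumption 3 (Positivity).** $\lambda_z(X)=\mathbb P(Z=z\mid X)\ge\epsilon>0$ for all $z$.

Let $\pi_{ya.z}(X)=\mathbb P(Y=y,A=a\mid X,Z=z)$. We call $\pi(X)\in\mathbb R^{4K}$ the conditional *table*. A population consisting of one type $r$ has a table $v_r\in\{0,1\}^{4K}$ and an effect $\tau_r\in\{-1,0,1\}$. The tables allowed by the model form the polytope $\mathcal D=\operatorname{conv}\{v_r\}$.

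### 2.2 Estimands and Loss

A distribution $q$ on types is *compatible* with $\pi\in\mathcal D$ if $\sum_rq_rv_r=\pi$. The effects $\sum_rq_r\tau_r$ of compatible distributions form an interval $I(\pi)=[\gamma_\ell(\pi),\gamma_u(\pi)]$. For $K=2$ this is the Balke–Pearl interval. By linear programming duality,
$$\gamma_\ell=\max_i\theta_{\ell,i},\qquad \gamma_u=\min_j\theta_{u,j}\quad\text{on }\mathcal D, \tag{1}$$
for finitely many linear forms $\theta_{\ell,i},\theta_{u,j}$. No constant terms are needed, since the entries in each arm sum to one. The covariate-assisted bounds are
$$\mathcal I(\mathbb P)=[\mathcal L,\mathcal U]=\big[\mathbb E\gamma_\ell(\pi(X)),\ \mathbb E\gamma_u(\pi(X))\big].$$

For a class $\mathcal P$ of laws, we study
$$\mathfrak R_n(\mathcal P)=\inf_{\widehat\tau}\sup_{\mathbb P\in\mathcal P}\mathbb E\operatorname{dist}\big(\widehat\tau,\mathcal I(\mathbb P)\big).$$
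Write $\mathcal P^\circ$ for the subclass on which $\mathcal L=\mathcal U$. There the ATE is identified, and the loss is ordinary absolute error.

In all statements about risk, the instrument probabilities $\lambda_z(\cdot)$ are fixed and known, as in an experiment. The bounded vector $W$ with entries
$$W_{ya.z}=\mathbf 1(Y=y,A=a,Z=z)/\lambda_z(X)$$
is then observable, and $\mathbb E(W\mid X)=\pi(X)$.

## 3 Values That Covariates Cannot Exclude

### 3.1 Motivating Illustration

Take the balanced trial in Section 3.2 of Levis et al. (2023), with the parameter values stated in their text. In the order $(\pi_{11},\pi_{01},\pi_{00},\pi_{10})$, its two arms have marginal probabilities
$$(0.2955,\,0.5495,\,0.0530,\,0.1020),\qquad(0.1065,\,0.0485,\,0.6305,\,0.2145).$$
The unadjusted bounds are $[-0.074,0.236]$, and the adjusted bounds are $[0.0835,0.0935]$. The quantity
$$2\mathbb P(Y=A)-1=0.0855$$
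uses neither the covariates nor the arm labels, yet it falls in the narrow interval. This happens in every balanced two-arm trial.

### 3.2 Binary Instruments

Define the affine function
$$\chi(\pi)=\frac1{K-1}\sum_{z=1}^K\Big(\pi_{11.z}+\pi_{00.z}-\frac12\Big).$$

A *refinement* of $\pi$ is a finitely supported random table $\Pi\in\mathcal D$ with mean $\pi$. Refinements are exactly the conditional tables that a finite baseline covariate could produce in a marginally randomized trial with table $\pi$. Each gives an interval $[\mathbb E\gamma_\ell(\Pi),\mathbb E\gamma_u(\Pi)]$. We call the intersection of all these intervals the *core* of $\pi$.

For $K=2$, put $\underline\pi_{ya}=\min_z\pi_{ya.z}$ and $\kappa=\sum_z(\pi_{11.z}+\pi_{01.z})-1$.

**Theorem 1.** *Let $K=2$ and $\pi\in\mathcal D$. The core of $\pi$ is*
$$\Big[\chi-(\kappa-\underline\pi_{01})_+-(-\kappa-\underline\pi_{10})_+,\ \ \chi+(\kappa-\underline\pi_{11})_++(-\kappa-\underline\pi_{00})_+\Big].$$
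*The smallest width attained by a refinement is $|\kappa|$. Moreover, $\chi$ is the only affine function on $\mathcal D$ whose value always lies in $I(\pi)$.*

Whenever $|\kappa|\le\min_{y,a}\underline\pi_{ya}$, every value other than $\chi$ could therefore be excluded by some covariate. Averaging $\chi(\pi(X))\in I(\pi(X))$ gives the next result, which also covers observational studies.

**Corollary 1.** *Let $K=2$. For every $X$ satisfying Assumptions 1–3, the interval $\mathcal I(\mathbb P)$ contains*
$$\mathbb E\chi(\pi(X))=\sum_{z=1}^2\mathbb P\{Y(A(z))=A(z)\}-1,$$
*and this value does not depend on the choice of $X$.*

If any valid covariates make the bounds collapse, they collapse to this value. If any make the bounds exclude zero, they do so on the side of this value. Its distance from the true ATE is at most the width of the bounds under any valid covariate set, including sets that were never measured.

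**Remark 1.** The value $\chi$ is obtained by giving each always-taker and never-taker a missing potential outcome opposite to the observed one. That may be scientifically implausible, so $\chi$ does not replace the bounds when they are wide. When $\lambda_z$ is unknown, $\mathbb E\chi(\pi(X))$ involves only two adjusted means of $\mathbf 1(Y=A)$. Ordinary doubly robust estimation then applies, with no margin condition.

### 3.3 Instruments With More Levels

Let $\rho_K=(K-2)/(2K-2)$.

**Proposition 1.** *For every $K\ge2$ and $\pi\in\mathcal D$, $\operatorname{dist}(\chi(\pi),I(\pi))\le\rho_K$. The table with all entries $1/4$ has one refinement with interval $\{\rho_K\}$ and another with interval $\{-\rho_K\}$.*

Thus a three-arm trial whose marginal table is pure noise is consistent with a covariate identifying the ATE as $1/4$. It is equally consistent with a covariate identifying it as $-1/4$. This determines the minimax risk when the conditional table is unrestricted.

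**Theorem 2.** *Let $\mathcal P$ contain all laws satisfying Assumptions 1–3 with $X\in[0,1]^d$. For all $n\ge1$ and $K\ge2$,*
$$\rho_K\le\mathfrak R_n(\mathcal P^\circ)\le\mathfrak R_n(\mathcal P)\le\rho_K+\sqrt{2/(\epsilon n)}.$$
*The upper bound is achieved by $n^{-1}\sum_i\chi(W_i)$. For $K=2$, both risks are of order $n^{-1/2}$.*

For $K\ge3$, uniform consistency therefore requires restrictions on the covariates or the conditional table.

## 4 Estimation With Many Strata

Fix $B\ge2$. Let $\mathcal P_N$ contain all laws satisfying Assumptions 1–3 with $X\in\{1,\dots,N\}$ and unknown stratum probabilities at most $B/N$.

### 4.1 A Polynomial Between the Bounds

Polynomials admit unbiased estimators, so we look for one that nearly lies between the bounds. A polynomial of degree $L$ can approximate a kink only to within order $1/L$. Staying between a maximum and a minimum is easier, even if the two touch.

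**Lemma 1.** *Let $M_\ell,M_u,L\ge1$ be integers and $M=M_\ell M_u$. There is a polynomial $F(\ell_1,\dots,\ell_{M_\ell},u_1,\dots,u_{M_u})$ of degree at most $2ML$ such that*
$$\operatorname{dist}\big(F,[\max_i\ell_i,\min_ju_j]\big)\le CM/L^2$$
*whenever $-1/2\le\ell_i\le u_j\le1/2$ for all $i,j$. The absolute values of its coefficients sum to at most $C^{ML}$. Here $C$ is an absolute constant.*

The reason is that the tightest pair $(\ell_i,u_j)$ need not be found. Any pair whose gap is at most twice the smallest gap has its midpoint between the bounds.

### 4.2 Estimation & Optimality

Write
$$m=\frac nN,\qquad \delta=\min\Big\{1,\sqrt{\frac{\log N}{m}}\Big\},\qquad \beta=e+\frac{\log N}{m},\qquad \Lambda=\frac{\log N}{\log\beta}.$$
Here $\delta$ is the accuracy of a pilot estimate in one stratum, and $\Lambda$ is the order of the polynomial degree we can afford.

Our estimator works stratum by stratum. If the pilot interval is wide relative to $\delta$, it reports the midpoint. Otherwise it discards the linear forms that are clearly inactive, rescales the others, and estimates the polynomial of Lemma 1. Appendix B.2 gives the full definition.

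**Theorem 3.** *Let $K\ge3$. For all $n\ge1$ and $N\ge2$,*
$$\mathfrak R_n(\mathcal P_N)\asymp\mathfrak R_n(\mathcal P_N^\circ)\asymp\frac{\delta}{\Lambda^2}.$$
*In contrast, for every $K\ge2$,*
$$\inf_{\widehat{\mathcal L}}\sup_{\mathbb P\in\mathcal P_N}\mathbb E|\widehat{\mathcal L}-\mathcal L|\gtrsim\frac\delta\Lambda .$$
*The constants depend only on $K$, $B$ and $\epsilon$.*

The second display is the analogue of the lower bound of Cai and Low (2011), and serves as a benchmark. Two regimes show the difference between the tasks.

| Task | $n\ge N\log N$ | $n\asymp N^{1-a}$, $0<a<1$, $N\to\infty$ |
|---|---|---|
| A value within the bounds, $K=2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| A value within the bounds, $K\ge3$ | $\sqrt{N/(n\log^3N)}$ | $a^2$ |
| The lower bound $\mathcal L$, $K\ge2$ | $\gtrsim\sqrt{N/(n\log N)}$ | $\gtrsim a$ |

For $K\ge3$ and a small fixed accuracy $\alpha$, finding a value within the bounds takes $N^{1-\Theta(\sqrt\alpha)}$ observations as $N\to\infty$. Estimating the bounds takes at least $N^{1-O(\alpha)}$.

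## 5 Estimation With Continuous Covariates

Let $\mathcal P_s$ contain all laws satisfying Assumptions 1–3 for which $X$ has a density at most $B$ on $[0,1]^d$ and each $\pi_{ya.z}$ has Sobolev norm $\|\pi_{ya.z}\|_{H^s}\le B$. For noninteger $s$ we use the Sobolev–Slobodeckij norm.

**Theorem 4.** *Let $K\ge3$ and $0<s\le1$. As $n\to\infty$,*
$$\mathfrak R_n(\mathcal P_s)\asymp\mathfrak R_n(\mathcal P_s^\circ)\asymp(n\log^3n)^{-s/(2s+d)}.$$
*The lower bound holds for every $s>0$.*

Suppose one is told that the covariate-assisted bounds identify the ATE. With two arms, it can be estimated at the root-$n$ rate with no smoothness. With three arms, no finite Sobolev smoothness gives that rate uniformly.

## 6 Discussion

With a randomized binary instrument, covariates shrink the Balke–Pearl interval around a point that can be computed without them. A third instrument level removes this property. Finding a compatible effect then becomes a nonparametric problem, with a rate different from that of estimating the bounds.

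The upper bound in Theorem 3 uses only convexity of $\mathcal D$, boundedness of $W$, and the representation (1) with $\gamma_\ell\le\gamma_u$. It therefore applies to other bounds obtained by averaging a fixed finite linear program over strata.

Several limitations remain. Our constants grow with $K$, and the polynomial estimator is intended to establish the rate rather than for routine use. For $s>1$ we have not proved an upper bound with the matching logarithmic factor. Finally, the rates assume known instrument probabilities, and we have not determined how they change under a margin condition.

## References

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92, 1171–1176.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

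Cai, Z., Kuroki, M. and Sato, T. (2007). Non-parametric bounds on treatment effects with non-compliance by covariate adjustment. *Stat. Med.* 26, 3188–3204.

Dawid, A. P., Humphreys, M. and Musio, M. (2019). Bounding causes of effects with mediators. arXiv preprint.

de Klerk, E., Hess, R. and Laurent, M. (2017). Improved convergence rates for Lasserre-type hierarchies of upper bounds for box-constrained polynomial optimization. *SIAM J. Optim.* 27, 347–367.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177, 1243–1294.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61, 2835–2885.

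Jonzon, G., Gabriel, E. E., Sjölander, A. and Sachs, M. C. (2025). Adding covariates to bounds: What is the question? arXiv:2502.03156.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Levis, A. W., Bonvini, M., Zeng, Z., Keele, L. and Kennedy, E. H. (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv:2301.12106.

Molinari, F. (2020). Microeconometrics with partial identification. arXiv:2004.11751.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* 9, 225–228.

Richardson, T. S. and Robins, J. M. (2010). Analysis of the binary instrumental variable model. In *Heuristics, Probability and Causality*. College Publications.

Richardson, T. S. and Robins, J. M. (2014). ACE bounds; SEMs with equilibrium conditions. *Statist. Sci.* 29, 363–366.

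Richardson, T. S. and Robins, J. M. (2024). Assumptions and bounds in the instrumental variable model. arXiv:2401.13758.

Semenova, V. (2023). Adaptive estimation of intersection bounds: a classification approach. arXiv preprint.

Whitehouse, J., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via smoothing. arXiv preprint.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A: Proofs of Results in Section 3

### A.1 Proof of Theorem 1

We parametrize compatible populations by their always-takers and never-takers; compare Richardson and Robins (2010).

**Lemma 2.** *Let $K=2$, and let $\pi$ be nonnegative with each arm summing to one. Define*
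$$T(\pi)=\{t:\ 0\le t_{ya}\le\underline\pi_{ya},\ \ t_{11}+t_{01}-t_{00}-t_{10}=\kappa\}.$$
*Then $\pi\in\mathcal D$ if and only if $T(\pi)\ne\emptyset$, in which case*
$$\gamma_\ell=\chi-\max_{T(\pi)}(t_{11}+t_{00}),\qquad\gamma_u=\chi+\max_{T(\pi)}(t_{01}+t_{10}).$$

*Proof.* Given a compatible population, let $t_{ya}$ be the mass with $A(1)=A(2)=a$ and $Y(a)=y$. Then $t\in T(\pi)$.

Conversely, take $t\in T(\pi)$ and subtract it from both arms. The equation for $\kappa$ says that the remaining treated mass in either arm equals the remaining untreated mass in the other. Coupling these masses gives types with $A(1)\ne A(2)$, and hence a compatible population.

A type with $A(1)\ne A(2)$ has $\tau_r=\chi(v_r)$. A type counted in $t_{11}$ or $t_{00}$ has $\chi(v_r)=1$, and its unobserved potential outcome can be chosen to give $\tau_r=0$ or $1$. A type counted in $t_{01}$ or $t_{10}$ has $\chi(v_r)=-1$, and can be given $\tau_r=-1$ or $0$. For fixed $t$, the possible effects thus form the interval $[\chi-t_{11}-t_{00},\ \chi+t_{01}+t_{10}]$. ∎

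Let $\Pi$ refine $\pi$, and let $t(\Pi)\in T(\Pi)$ maximize $t_{11}+t_{00}$. Since $\kappa$ is affine and $\mathbb E\underline\Pi_{ya}\le\underline\pi_{ya}$, we have $\mathbb Et(\Pi)\in T(\pi)$. Therefore
$$\mathbb E\gamma_\ell(\Pi)\le\chi(\pi)-\min_{T(\pi)}(t_{11}+t_{00}).$$
Equality holds for $\Pi=v_R$, with $R$ drawn from a population attaining the minimum. In the same way, the smallest value of $\mathbb E\gamma_u(\Pi)$ is $\chi(\pi)+\min_{T(\pi)}(t_{01}+t_{10})$.

Suppose $\kappa\ge0$. Every $t\in T(\pi)$ has $t_{11}\ge(\kappa-\underline\pi_{01})_+$. Nonemptiness gives $\kappa\le\underline\pi_{11}+\underline\pi_{01}$, so
$$t_{00}=t_{10}=0,\qquad t_{01}=\min(\kappa,\underline\pi_{01}),\qquad t_{11}=(\kappa-\underline\pi_{01})_+ \tag{2}$$
is feasible. The first minimum is therefore $(\kappa-\underline\pi_{01})_+$. Exchanging outcome labels gives the second minimum, and exchanging treatment labels covers $\kappa\le0$. This proves the formula for the core.

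By Lemma 2, the width of $I(\Pi)$ is at least $\sum_{y,a}t_{ya}\ge|\kappa(\Pi)|$ for any $t\in T(\Pi)$. Its mean is thus at least $|\kappa(\pi)|$. Equality holds for $\Pi=v_R$ in a population with (2), or its counterpart for $\kappa\le0$.

Finally, the core contains $\chi(\pi)$ and is contained in $I(\pi)$. Any affine $f$ with values in $I(\pi)$ lies in the core, because $f(\pi)=\mathbb Ef(\Pi)$. Near the table with all entries $1/4$, the core is $\{\chi\}$. Hence $f=\chi$ on a nonempty relatively open subset of $\mathcal D$, and so on all of $\mathcal D$. ∎

### A.2 Proof of Proposition 1

Take a compatible population. For each type whose treatment is constant across arms, set the unobserved potential outcome opposite to the observed one. The table does not change.

A type with $\tau_r=\pm1$ has $\chi(v_r)=\pm K/(2K-2)=\pm(1-\rho_K)$. Each remaining type has $\tau_r=0$ and takes both treatments. It has $Y=A$ in between $1$ and $K-1$ arms, so $|\chi(v_r)|\le\rho_K$. Averaging proves the first claim.

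For the second, draw a uniform arm $J$ and an independent fair bit $S$. Set $A(J)=S$, and $A(z)=1-S$ for $z\ne J$. Independently, with probability $\rho_K$ set $Y(a)=a$; otherwise set $Y(0)=Y(1)=S$.

In each arm, the event $Y=A$ has probability $\rho_K+(1-\rho_K)/K=1/2$. The treatment is a fair bit independent of that event, so all table entries are $1/4$. Every type takes both treatments, so $I(v_r)=\{\tau_r\}$. The refinement $v_R$ therefore has interval $\{\rho_K\}$. Replacing $Y$ by $1-Y$ gives $\{-\rho_K\}$. ∎

### A.3 Proof of Theorem 2

The sample mean has expectation $\mathbb E\chi(\pi(X))$, which is within $\rho_K$ of $\mathcal I(\mathbb P)$ by Proposition 1. Also $\operatorname{Var}\chi(W)\le K/\{(K-1)^2\epsilon\}\le2/\epsilon$. This gives the upper bound.

For the lower bound, let $X$ be uniform and divide the cube into $N$ equal slabs. Define two priors by assigning each slab a single type, drawn independently from one of the two populations in Appendix A.2. All resulting laws lie in $\mathcal P^\circ$. Under the respective priors, the ATE has mean $\pm\rho_K$ and variance at most $1/N$.

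With probability at least $1-n^2/N$, the observations occupy distinct slabs. On that event their law is the same under both priors. Since $|\widehat\tau-\rho_K|+|\widehat\tau+\rho_K|\ge2\rho_K$, the average of the two Bayes risks is at least $\rho_K(1-n^2/N)-N^{-1/2}$. Now let $N\to\infty$.

Lastly, take $A(1)=1$, $A(z)=0$ for $z>1$, $Y(0)=0$, and $Y(1)\sim\text{Bernoulli}(1/2\pm cn^{-1/2})$ independently of $X$. Both effects are identified, and the two samples have Kullback–Leibler divergence $O(c^2)$. Le Cam's two-point bound gives
$$\mathfrak R_n\gtrsim n^{-1/2} \tag{3}$$
for every $K\ge2$ and every class considered in this paper. ∎

## Appendix B: Proofs of Results in Section 4

Outside Appendix B.1, constants may depend on $K,B,\epsilon$. We will use
$$1/3\le\Lambda\le\log N,\qquad \beta^\Lambda=N,\qquad m\delta^2=\min(m,\log N),\qquad \delta/\Lambda^2\gtrsim n^{-1/2}. \tag{4}$$
The first follows from $e\le\beta\le N^3$, and the next two from the definitions. For the last, if $\delta<1$ then $\delta/\Lambda^2\ge\{N/(n\log^3N)\}^{1/2}$. If $\delta=1$, use $\Lambda\le2\log n$ when $N<n^2$. When $N\ge n^2$, we have $\beta\ge\sqrt N$ and so $\Lambda\le2$.

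### B.1 Proof of Lemma 1

Index the pairs $(i,j)$ by $k=1,\dots,M$. Put $g_k=u_j-\ell_i\in[0,1]$ and $c_k=(u_j+\ell_i)/2$. The interval $I=[\max\ell_i,\min u_j]$ has length $g_*=\min_kg_k$. Its midpoint is within $(g_k-g_*)/2$ of $c_k$, so
$$\operatorname{dist}(c_k,I)\le(g_k-2g_*)_+/2. \tag{5}$$

Let $\xi_1,\dots,\xi_M$ be independent with the Jackson density
$$J_L(\xi)\propto\{\sin(L\xi/2)/\sin(\xi/2)\}^4$$
on one period centered at zero. This is an even trigonometric polynomial of degree $2L-2$. The unnormalized density is at most $C\min(L^4,\xi^{-4})$ and has integral at least $cL^3$. Hence $\mathbb E\xi_k^2\le C/L^2$.

Write $g_k=\sin^2(\vartheta_k/2)$. Let $\widehat k$ be the almost surely unique minimizer of $|\sin((\vartheta_k+\xi_k)/2)|$. Then
$$w_k:=\Pr(\widehat k=k)=\int\mathbf 1\Big\{k=\arg\min_j|\sin(t_j/2)|\Big\}\prod_{j=1}^MJ_L(t_j-\vartheta_j)\,dt.$$
In each $\vartheta_j$, this is an even trigonometric polynomial of degree at most $2L-2$. Since $\cos\vartheta_j=1-2g_j$, it is an algebraic polynomial of that degree in each $g_j$. Set $F=\sum_kw_kc_k=\mathbb Ec_{\widehat k}$, which has total degree at most $2ML$.

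The function $|\sin(\cdot/2)|$ is $1/2$-Lipschitz, so $\sqrt{g_{\widehat k}}\le\sqrt{g_*}+\max_k|\xi_k|$. Squaring gives $g_{\widehat k}\le2g_*+2\max_k\xi_k^2$. By (5) and convexity,
$$\operatorname{dist}(F,I)\le\mathbb E\max_k\xi_k^2\le CM/L^2.$$

It remains to bound the coefficients. Since $0\le w_k\le1$ on $[0,1]^M$, its coefficients in the tensor Chebyshev basis are at most $2^M$ in absolute value. The shifted Chebyshev polynomial $T_j(1-2g)$ has absolute coefficient sum $T_j(3)\le6^j$. Thus $w_k$ has absolute coefficient sum at most $(4L\cdot6^{2L})^M$. Substituting $g_k=u_j-\ell_i$ multiplies this by at most $2^{2ML}$. Multiplying by $c_k$ and summing over $k$ costs at most a further factor $M$. ∎

### B.2 Upper Bound in Theorem 3

Extend $\gamma_\ell,\gamma_u$ and $I$ by (1) to the compact convex set $\mathcal C=\{t\pi:0\le t\le B,\ \pi\in\mathcal D\}$. Put $\omega_x=N\,\mathbb P(X=x)\pi(x)\in\mathcal C$. By homogeneity,
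$$\mathcal I(\mathbb P)=N^{-1}\sum_xI(\omega_x).$$
Let $M_0$ be the number of pairs of forms in (1). Set $L=\lfloor c_1\Lambda\rfloor$ and $D=2M_0L$, where $c_1\le1$ is chosen below.

**Sample splitting.** Use a pilot sample of size $\text{Poisson}(n/4)$. If $L\ge1$, also use $D$ independent samples, each of size $\text{Poisson}(n/(4D))$. If the total exceeds $n$, report zero. This has probability at most $e^{-n/6}$, which is $O(\delta/\Lambda^2)$ by (4). We may therefore analyze untruncated Poisson samples.

For a sample of mean size $n'$, the vectors
$$\widehat\omega_x=\frac N{n'}\sum_i\mathbf 1(X_i=x)W_i$$
are independent across $x$ and unbiased for $\omega_x$. Each coordinate is compound Poisson, with variance and jump sizes at most $CN/n'$. We now fix $x$ and drop it from the notation.

**The pilot.** Let $\widetilde\omega$ be the Euclidean projection of the pilot estimate onto $\mathcal C$. Let $\widetilde c$ be the midpoint of $I(\widetilde\omega)$, and let $\Delta=\max_\theta|\theta(\widetilde\omega-\omega)|$, the maximum being over the forms in (1).

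We have $\Delta\le C$, and Bernstein's inequality gives $\Pr(\Delta>t)\le Ce^{-cmt^2}$. For $\eta=C_0\delta$ with $C_0$ large enough, it follows that
$$\mathbb E\Delta^2\le C\delta^2,\qquad\Pr(\Delta>\eta)\le C/N. \tag{6}$$
When $\delta=1$, the latter probability is zero.

Always $\operatorname{dist}(\widetilde c,I(\omega))\le\Delta$. If $L=0$ then $\Lambda<1/c_1$, so averaging the pilot midpoints achieves the claimed rate. From now on assume $L\ge1$, so that $L\asymp\Lambda$.

**The estimator.** If $I(\widetilde\omega)$ has length at least $2\eta$, set $V=0$.

Otherwise, retain the lower forms whose values at $\widetilde\omega$ are within $2\eta$ of $\gamma_\ell(\widetilde\omega)$. Likewise retain the upper forms within $2\eta$ of $\gamma_u(\widetilde\omega)$. For each retained $\theta$, put $f_\theta=(\theta-\widetilde c)/(8\eta)$, and take the polynomial $F$ of Lemma 1 in these variables. Define $V$ by replacing each monomial $f_1\cdots f_p$, where $p\le D$, with
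$$\prod_{j=1}^pf_j(\widehat\omega^{(j)}),$$
using a different sample for each factor.

Let $\overline V$ be $V$ clipped to $[-N^{1/4},N^{1/4}]$, and set
$$\widehat\tau_x=\widetilde c+8\eta\overline V,\qquad\widehat\tau=N^{-1}\sum_x\widehat\tau_x.$$

**Bias.** Write $\widetilde{\mathbb E}$ for expectation given the pilot, and first suppose $\Delta\le\eta$. In the wide case, $\widehat\tau_x=\widetilde c\in I(\omega)$.

In the narrow case, the forms attaining $\gamma_\ell(\omega)$ and $\gamma_u(\omega)$ are retained. Each retained form satisfies $|\theta(\omega)-\widetilde c|\le4\eta$, so $|f_\theta(\omega)|\le1/2$. Every lower form is at most every upper form at $\omega$, because $\omega\in\mathcal C$. Since $V$ is unbiased for $F$ at these values, Lemma 1 gives
$$\operatorname{dist}\big(\widetilde c+8\eta\widetilde{\mathbb E}V,\ I(\omega)\big)\le C\eta/L^2.$$

By (4) and $D\le2M_0\log N$, each factor in $V$ has conditional second moment at most
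$$1+CD/(m\eta^2)\le C\beta.$$
Independence, Minkowski's inequality and the coefficient bound now give
$$\widetilde{\mathbb E}V^2\le C^{2M_0L}(C\beta)^D\le\beta^{C_2L}\le N^{C_2c_1},$$
where $C_2$ does not depend on $c_1$. Choose $c_1\le1/(8C_2)$. Clipping then changes the mean by at most $\widetilde{\mathbb E}V^2/N^{1/4}\le N^{-1/8}$.

When $\Delta>\eta$, we use $\operatorname{dist}(\widehat\tau_x,I(\omega))\le\Delta+8\eta N^{1/4}$. By (6) and Cauchy–Schwarz, this event contributes $O(\delta N^{-1/2})$ in expectation. Altogether,
$$\mathbb E\operatorname{dist}\big(\widetilde{\mathbb E}\widehat\tau_x,I(\omega_x)\big)\lesssim\delta(L^{-2}+N^{-1/8}).$$

**Variance.** Given the pilot, the $\widehat\tau_x$ are independent, with standard deviations at most $8\eta N^{1/4}$. Hence $\mathbb E|\widehat\tau-\widetilde{\mathbb E}\widehat\tau|\le8\eta N^{-1/4}$.

The distance from an average of points to an average of intervals is at most the average distance. The risk is therefore $O(\delta L^{-2}+\delta N^{-1/8})$. This is $O(\delta/\Lambda^2)$, because $\Lambda\le\log N$. ∎

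### B.3 A Family With Identified Effects

Let $K\ge3$. Consider the following types, with all arms beyond the third copying the third. The last column defines signs $\sigma_r$.

| $r$ | $A(1)A(2)A(3)$ | $Y(0)Y(1)$ | Observed $ya$ in arms 1, 2, 3 | $\tau_r$ | $\sigma_r$ |
|---|---|---|---|---|---|
| 1 | 101 | 11 | 11, 10, 11 | 0 | 0 |
| 2 | 010 | 00 | 00, 01, 00 | 0 | −1 |
| 3 | 100 | 01 | 11, 00, 00 | 1 | 1 |
| 4 | 011 | 10 | 10, 01, 01 | −1 | 0 |
| 5 | 001 | 11 | 10, 10, 11 | 0 | 1 |
| 6 | 011 | 00 | 00, 01, 01 | 0 | 1 |
| 7 | 101 | 01 | 11, 00, 11 | 1 | −1 |
| 8 | 001 | 10 | 10, 10, 01 | −1 | −1 |

Reading off the entries gives
$$\sum_r\sigma_r=0,\qquad\sum_r\sigma_rv_r=0,\qquad\sum_r\sigma_r\tau_r=1. \tag{7}$$
Put $\pi^0=(v_1+v_2+v_3+v_4)/4$. Its nonzero entries are at least $1/4$, and all eight $v_r$ vanish wherever it vanishes.

**Lemma 3.** *For $r=1,\dots,8$ and $t\in[0,1]$, $I(\pi^0+t(v_r-\pi^0))=\{t\tau_r\}$.*

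*Proof.* For a table $\pi$, write $a_z=2(\pi_{11.z}+\pi_{00.z})-1$ and $\bar y_z=\pi_{11.z}+\pi_{10.z}$. Call a unit unaffected if $Y(0)=Y(1)$. Consider a compatible population with effect $\tau$ and unaffected fraction $f$.

Affected units contribute their effect to each $a_z$, so $|a_i-\tau|\le f$. Unaffected units contribute equally to each $\bar y_z$, so $\bar y_j-\bar y_k\le1-f$. Hence every compatible effect satisfies
$$|\tau-a_i|\le1-\bar y_j+\bar y_k\quad\text{for all }i,j,k. \tag{8}$$

Now take the population with mass $(1-t)/4$ on each of types 1–4 and additional mass $t$ on type $r$. Its effect is $t\tau_r$; let $f$ be its unaffected fraction. The table above shows the following.

- Its unaffected units all have $Y\ne A$ in arm 2. They all have $Y=A$ in arm $i$, where $i=3$ if $r=5$ and $i=1$ otherwise.
- Its affected units all have $Y=1$ in arm 1. They all have $Y=0$ in arm $k$, where $k=3$ if $r=8$ and $k=2$ otherwise.

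Thus $a_2=t\tau_r-f$, $a_i=t\tau_r+f$ and $\bar y_1-\bar y_k=1-f$. By (8), every compatible effect is within $f$ of both $a_2$ and $a_i$. It therefore equals $t\tau_r$. ∎

**Lemma 4.** *For each integer $L\ge1$, there are probability measures $\nu_\pm$ on pairs $(t,r)\in[0,1]\times\{1,\dots,8\}$ under which $\zeta=t(v_r-\pi^0)$ has the same moments up to total degree $L$, and*
$$\int t\tau_r\,d(\nu_+-\nu_-)=\frac1{108L^2},\qquad\int t^2\,d\nu_\pm\le L^{-4}.$$

*Proof.* Markov's polynomial inequality gives $|p'(0)|\le18L^2\sup_{[0,1]}|p|$ when $\deg p\le3L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,1]$ with total variation at most $18L^2$ and $\int p\,d\mu=p'(0)$ for all such $p$.

Define $\psi(\sin^2\vartheta)=\{\sin(L\vartheta)/(L\sin\vartheta)\}^4$. This is a polynomial of degree $2L-2$ with $\psi(0)=1$. On $[0,1]$ it satisfies $0\le\psi\le1$ and $t^2\psi(t)\le L^{-4}$. The signed measure
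$$\Sigma(dt,r)=\frac{\sigma_r\psi(t)\,\mu(dt)}{108L^2}$$
therefore has total variation at most one, and $\int t^2\,d|\Sigma|\le L^{-4}$.

For any polynomial $P$ on $\mathbb R^{4K}$ of degree at most $L$, (7) gives
$$108L^2\int P(\zeta)\,d\Sigma=\sum_r\sigma_r\{\psi'(0)P(0)+\nabla P(0)^\top(v_r-\pi^0)\}=0.$$
Likewise $108L^2\int t\tau_r\,d\Sigma=\sum_r\sigma_r\tau_r=1$. Taking $P=1$ shows that the positive and negative parts of $\Sigma$ have equal mass. Add the same mass at $(t,r)=(0,1)$ to both to obtain $\nu_\pm$. ∎

### B.4 Lower Bounds in Theorem 3

The next lemma is a standard moment matching argument. We state it in a form that also covers Section 5.

Suppose the covariate space is divided into $N$ cells of equal probability. Let $\phi_j$ be supported in cell $j$, with $0\le\phi_j\le1$ and $\mathbb E\phi_j(X)=\bar\phi/N$, where $\bar\phi>0$ is a constant. Put $L=\lceil8\Lambda\rceil\asymp\Lambda$.

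**Lemma 5.** *Let $\pi^0\in\mathcal D$ have nonzero entries at least $1/4$. Let $\nu_\pm$ be distributions of vectors $\zeta$ that satisfy $\pi^0+\zeta\in\mathcal D$ and vanish wherever $\pi^0$ does. Suppose their moments agree up to degree $L$. Suppose also that, on their supports,*
$$\gamma_\ell(\pi^0+t\zeta)=\gamma_\ell(\pi^0)+t\,w(\zeta)\quad(0\le t\le1),$$
*where $|w|\le1$ and $G:=\int w\,d(\nu_+-\nu_-)\gtrsim L^{-2}$.*

*Fix $0<c_0\le1/5$, and define two priors by*
$$\pi(x)=\pi^0+c_0\delta\sum_{j=1}^N\phi_j(x)\zeta_j,\qquad\zeta_j\overset{\mathrm{iid}}\sim\nu_\pm.$$
*If each gives probability at least $0.9$ to a class $\mathcal P$, then for $N$ larger than a constant,*
$$\inf_{\widehat{\mathcal L}}\sup_{\mathbb P\in\mathcal P}\mathbb E|\widehat{\mathcal L}-\mathcal L|\ge c_0\bar\phi\,\delta G/16.$$

*Proof.* First let the sample size be $\text{Poisson}(n)$, so that cells are independent under each prior. In cell $j$, let $H_\zeta$ be the likelihood ratio of $\zeta$ against $\zeta=0$. The exponential formula for Poisson processes gives $\mathbb E_0H_\zeta H_{\zeta'}=\exp b(\zeta,\zeta')$, where
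$$b(\zeta,\zeta')=nc_0^2\delta^2\,\mathbb E\Big[\phi_j(X)^2\sum_{y,a,z}\lambda_z(X)\frac{\zeta_{ya.z}\zeta'_{ya.z}}{\pi^0_{ya.z}}\Big]$$
and the sum is over the nonzero entries of $\pi^0$. The form $b$ is bilinear, and $|b|\le\bar b:=16c_0^2\min(m,\log N)$.

In the expansion of the exponential, moment matching removes all terms of order at most $L$. Hence
$$\mathbb E_0\Big\{\int H_\zeta\,d(\nu_+-\nu_-)\Big\}^2\le4\sum_{k>L}\frac{\bar b^k}{k!}.$$
We have $\min(m,\log N)\le4\log N/\beta\le4\Lambda\beta^{-1/2}$. So $e\bar b/k\le\beta^{-1/2}$ for $k>L$, and $k!\ge(k/e)^k$ bounds the last display by
$$4\sum_{k>L}\beta^{-k/2}\le8N^{-4}.$$

The total variation distance between the two mixtures is thus at most $\sqrt2N^{-2}$ in each cell, and at most $\sqrt2/N$ overall. This distance is nondecreasing in the sample size, and a $\text{Poisson}(n)$ variable is at least $n$ with probability at least $1/2$. For exactly $n$ observations, the distance is therefore at most $3/N$.

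Under either prior,
$$\mathcal L=\gamma_\ell(\pi^0)+c_0\bar\phi\,\delta N^{-1}\sum_jw(\zeta_j).$$
The two prior means differ by $S=c_0\bar\phi\,\delta G$. By Chebyshev's inequality, $\mathcal L$ is within $S/4$ of its prior mean except with probability $16/(NG^2)=O(\log^4N/N)$.

The test that picks the prior mean nearer to $\widehat{\mathcal L}$ errs with average probability at least $(1-3/N)/2$. For large $N$, with probability at least $1/4$ the test errs, the law is in $\mathcal P$, and $\mathcal L$ is within $S/4$ of its prior mean. On that event $|\widehat{\mathcal L}-\mathcal L|\ge S/4$. ∎

For bounded $N$, both lower bounds in Theorem 3 follow from (3) and $\Lambda\ge1/3$. Otherwise take $X$ uniform and $\phi_j(x)=\mathbf 1(x=j)$.

**A value within the bounds.** Use $\pi^0$ from Appendix B.3 and the measures of Lemma 4. By Lemma 3, $w=t\tau_r$ and both priors are supported on $\mathcal P_N^\circ$. Lemma 5 with $G=1/(108L^2)$ gives $\mathfrak R_n(\mathcal P_N^\circ)\gtrsim\delta/\Lambda^2$.

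**The lower endpoint.** Let $\pi^0$ have all entries $1/4$. For $h\in[-1,1]$, let $\zeta$ have entries $\zeta_{11.1}=h/8$ and $\zeta_{01.1}=-h/8$, with all others zero. Arms $2,\dots,K$ have identical probabilities. Copying potential treatments across them shows that the bounds equal those of the first two arms.

For those two arms, $\kappa=0$ and $\chi=h/8$. The maximum defining $\gamma_\ell$ in Lemma 2 is attained at
$$t_{11}=\tfrac14-\tfrac18(-h)_+,\qquad t_{01}=\tfrac18(-h)_+,\qquad t_{00}=\tfrac14,\qquad t_{10}=0.$$
Hence $\pi^0+\zeta\in\mathcal D$ and $\gamma_\ell(\pi^0+\zeta)=-1/2+h_+/8$.

By Bernstein's theorem on approximating $|h|$ and Lemma 1 of Cai and Low (2011), there are two probability measures on $[-1,1]$ whose first $L$ moments agree and whose means of $|h|$ differ by at least $c/L$. Since $h_+=(h+|h|)/2$, Lemma 5 applies with $G\gtrsim1/L$. This gives the bound $\delta/\Lambda$. ∎

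## Appendix C: Proofs of Results in Section 5

### C.1 Proof of Theorem 4

Constants may now also depend on $s$ and $d$. Divide the cube into $N=k^d$ equal cubes, where $k=\lceil(n\log^3n)^{1/(2s+d)}\rceil$. For large $n$ we have $m\ge\log N$, so
$$\Lambda\asymp\log n,\qquad\delta/\Lambda^2\asymp k^{-s}\asymp(n\log^3n)^{-s/(2s+d)}. \tag{9}$$

**Upper bound.** Each cube $Q$ has probability at most $B/N$, and $\pi_Q=\mathbb E(W\mid X\in Q)$ lies in $\mathcal D$. The estimator in Appendix B.2 uses only the stratum label and $W$. Applied to the cubes, it has expected distance $O(\delta/\Lambda^2)$ from the interval $\sum_Q\mathbb P(X\in Q)I(\pi_Q)$.

For $s\le1$, the Poincaré inequality gives
$$\inf_c\|f-c\|^2_{L_2(Q)}\le Ck^{-2s}|f|^2_{H^s(Q)}.$$
The squared seminorms on the cubes sum to at most the squared global seminorm. The density of $X$ is bounded, and conditional means minimize squared error. Hence $\mathbb E\|\pi(X)-\pi_{Q(X)}\|^2\le Ck^{-2s}$.

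The functions in (1) are Lipschitz, so the endpoints of the binned interval are within $Ck^{-s}$ of $\mathcal L$ and $\mathcal U$. The upper bound follows from (9).

**Lower bound.** Let $s>0$ be arbitrary and let $X$ be uniform. Take the $\phi_j$ to be rescaled copies of one nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Then
$$\Big\|\sum_jb_j\phi_j\Big\|_{H^s}^2\le Ck^{2s}N^{-1}\sum_jb_j^2.$$
For integer $s$ this follows from scaling and disjointness of the supports. For other $s$ it follows by interpolation between $L_2$ and $H^{\lceil s\rceil}$.

Use the priors of Lemma 5, with $\pi^0$ from Appendix B.3 and $\nu_\pm$ from Lemma 4. By Lemma 3, every resulting law has $\mathcal L=\mathcal U$. The second-moment bound in Lemma 4 and (9) give
$$\mathbb E\sum_{y,a,z}\|\pi_{ya.z}-\pi^0_{ya.z}\|_{H^s}^2\le Cc_0^2\delta^2k^{2s}L^{-4}\le C'c_0^2.$$

Choose $c_0$ so that $C'c_0^2\le0.1$. The constant functions $\pi^0_{ya.z}$ have norm at most one, and $B\ge2$. By Markov's inequality, each prior gives probability at least $0.9$ to $\mathcal P_s^\circ$. Lemma 5 and (9) now yield
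$$\mathfrak R_n(\mathcal P_s^\circ)\gtrsim\delta/\Lambda^2\asymp(n\log^3n)^{-s/(2s+d)}.\qquad∎$$
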